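\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Min}{minimize}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Primal-Dual Equivalence:\\ Sharp Memory Bounds for Stationary Linear Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADM) can minimize $u(x)+v(Cx)$, with $C\in\RR^{m\times n}$, through three separate subproblems for $u$, $v$, and $C$. It then carries $n+m$ numbers from one iteration to the next. Yan and Yin showed that this algorithm is primal-dual equivalent: it takes the same steps on a problem and on its dual. How much of the memory is needed, and does the equivalence have anything to do with it?

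We answer both questions for stationary linear methods that evaluate each proximal map once per iteration and converge on every convex problem with a saddle point. Arbitrary linear solves with $C$ are allowed. Suppose that such a method is primal-dual equivalent and, like ADM, treats independent problems independently. We show that, started from zero, it must also converge on every solvable monotone inclusion of the same form. We then prove that the least memory of these methods, over all step sizes, is exactly $n+m-\nu(C)$, where $\nu(C)$ is the largest multiplicity of a nonzero singular value of $C$. Without primal-dual equivalence, the least memory is exactly $n+m-\rank C$, and we construct a method that attains it. For a generic square matrix the two numbers are $2n-1$ and $n$.
\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADM or ADMM) is a standard tool for the problem
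\begin{equation}\label{uv}
\Min_{x\in\RR^n}\ u(x)+v(Cx),
\end{equation}
where $u,v$ are convex and $C\in\RR^{m\times n}$. One first introduces dummy variables, and the resulting algorithm depends on how this is done. Yan and Yin \cite{YY} examined twelve versions of ADM for \eqref{uv} and proved that many of them coincide. Their central result, which has a precursor in \cite{Eck}, is \emph{primal-dual equivalence}: ADM on a formulation and ADM on the dual formulation generate the same iterates up to a change of variables.

This paper asks how far ADM can be improved if that property is to be kept.

\subsection{Simple subproblems cost ADM an extra variable}
Up to duality and update order, three formulations remain in \cite{YY}. Two of them lead to fixed-point iterations on $\RR^m$ and $\RR^n$, but each has a subproblem that couples $C$ with one of the functions. The third is
\begin{equation}\label{three}
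\Min_{x,s,y}\ u(s)+v(y)\qquad\text{subject to}\quad x-s=0,\quad Cx-y=0.
\end{equation}
It needs only $\prox_u$, $\prox_v$, and a linear solve. With unit penalty, let $w^k=(w_1^k,w_2^k)$ be the arguments of the two proximal maps, and let $R$ be the reflection across the graph of $C$. Then ADM on \eqref{three} reads
\begin{equation}\label{adm}
r^k=\bigl(2\prox_u(w_1^k)-w_1^k,\ 2\prox_v(w_2^k)-w_2^k\bigr),\qquad w^{k+1}=\tfrac12w^k+\tfrac12Rr^k.
\end{equation}
This iteration stores $n+m$ numbers, and so does the Chambolle--Pock algorithm \cite{CP}. When $C=I$, Douglas--Rachford splitting (DRS) has equally simple subproblems, is primal-dual equivalent, and stores only $n$ numbers. Can one algorithm have all three advantages for a general $C$?

\subsection{Contributions}
We consider iterations with fixed matrix coefficients and fixed scalar step sizes that evaluate each proximal map once per iteration. The coefficients may depend on $C$ in any way. The \emph{memory} is the dimension of the state passed between iterations; workspace and the coefficients are not counted. A method is \emph{componentwise} if, given two independent problems as one, it does on each what it would have done on it alone. ADM has this property. Section~\ref{sec:def} gives the precise definitions.

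Let $\nu(C)$ be the largest multiplicity of a nonzero singular value of $C$, with $\nu(0)=0$. For every $C$, we determine the least memory over all step sizes (Corollary~\ref{cor:main}):
\begin{center}
\begin{tabular}{ll}
\hline
Requirement & Least memory\\
\hline
convergent on all solvable convex problems & $n+m-\rank C$\\
the same, and componentwise & $n+m-\rank C$\\
the same, componentwise, and primal-dual equivalent & $n+m-\nu(C)$\\
convergent on all solvable monotone inclusions & $n+m-\nu(C)$\\
\hline
\end{tabular}
\end{center}
For a generic $C$, therefore, no method in the third row saves more than \emph{one number} compared with \eqref{adm}. Giving up the equivalence brings the memory down to $\max\{n,m\}$. We also treat equivalent methods that need not be componentwise but are indifferent to the ordering of the coordinates. For every even $n\ge4$, there are invertible $n\times n$ matrices on which they need the full memory $2n$ (Theorem~\ref{thm:price}).

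The last two rows agree because of a general principle (Theorem~\ref{thm:transfer}). The run from zero of a componentwise, primal-dual equivalent method on any monotone inclusion is also a run of that method on a convex problem of twice the dimension. Its convergence thus cannot rest on the operators being subdifferentials. The proof uses the Fitzpatrick function \cite{Fitz}. Convex representations of this kind have been used before to obtain variational principles \cite{Gh} and to extend nonexpansive maps \cite{BW}.

Lower bounds on the memory, or \emph{lifting}, of splitting methods began with Ryu \cite{Ryu}. He showed that, for two monotone operators and scalar coefficients, relaxed DRS is the only unconditionally convergent method of this kind that stores one vector; in dimension at least two, its step sizes must be equal. Malitsky and Tam \cite{MT} proved that $p$ operators require $p-1$ vectors; see also \cite{MBG}. Arag\'on-Artacho, Bo\c{t}, and Torregrosa-Bel\'en \cite{ABT} added linearly composed terms, and \cite{XZ} gives further algorithms for that setting. The bound of \cite{ABT} fixes one copy of each dual space and requires $p-1$ copies of the primal space for $p$ uncomposed operators. It gives no information on \eqref{uv}, where $p=1$. Our bound for monotone inclusions (Theorem~\ref{thm:lower}) is exact for each individual matrix of rank at least two and permits matrix coefficients. The usual rank count of the fixed-point equations gives only $n+m-\rank C$. The rest comes from a stability argument.

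The closest work to our upper bound is that of Nilsson, {\AA}kerman, and Giselsson \cite{NAG}. They found that DRS tolerates two different scalar step sizes on convex problems, using a Lyapunov function with a Bregman term. In our setting this is the case where $C$ is a multiple of the identity, in which there is no memory to be saved. Our Algorithm~\ref{alg:two} extends the phenomenon to every matrix. It has a step parameter that must be small for ill-conditioned $C$, and we do not claim that it is faster than ADM.

\subsection{Organization}
Section~\ref{sec:def} sets up the class of algorithms. Section~\ref{sec:transfer} passes from convex problems to monotone inclusions, and section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:alg1} and~\ref{sec:alg2} give the matching algorithms, with and without primal-dual equivalence. Section~\ref{sec:tv} evaluates the bounds for total variation models.

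\section{Notation, definitions, and assumptions}\label{sec:def}
Let $H=H_1\times H_2=\RR^n\times\RR^m$ and $\ell=n+m$. We regard $H_1,H_2$ as subspaces of $H$, with orthogonal projections $P_1,P_2$. The subscripts $1,2$ denote the corresponding blocks of vectors and matrices. For a subspace $V\subseteq H$, let $R_V=2P_V-I$ be the reflection across $V$. Standard facts about monotone operators, proximal maps, and Moreau envelopes can be found in \cite{BC}.

\begin{assumption}
Spaces are real and finite dimensional. The functions $u,v$ are proper, closed, and convex. The operators $\cA_1,\cA_2$ are maximal monotone.
\end{assumption}

To have a class of problems that is closed under duality, we write \eqref{uv} and its dual as
\begin{align}
&\Min\ u(x)+v(y)\quad\text{subject to } (x,y)\in V,\tag{P}\label{P}\\
&\Min\ u^*(a)+v^*(b)\quad\text{subject to } (a,b)\in V^\perp,\tag{D}\label{D}
\end{align}
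and allow any subspace $V$. Problem \eqref{uv} is the case $V=\gra C=\{(x,Cx):x\in\RR^n\}$. The saddle-point conditions are the case $\cA_1=\partial u$, $\cA_2=\partial v$ of the \emph{monotone inclusion}
\begin{equation}\tag{MI}\label{MI}
\text{find}\quad (x,y)\in V,\quad (a,b)\in V^\perp\quad\text{with}\quad a\in\cA_1x,\quad b\in\cA_2y.
\end{equation}

The \emph{reflector} of $\cA_i$ is $\cR_i=2(I+\cA_i)^{-1}-I$. The reflector of a function is that of its subdifferential. We have $\cR_1(x+a)=x-a$ if and only if $a\in\cA_1x$. By Minty's theorem, the reflectors of maximal monotone operators are exactly the nonexpansive maps. Put $\cR(w)=(\cR_1(w_1),\cR_2(w_2))$. In the variable $w=(x+a,y+b)$, inclusion \eqref{MI} becomes
\begin{equation}\label{sol}
w=R_V\cR(w).
\end{equation}
We call such a $w$ a \emph{solution}, and we call the problem \emph{solvable} if one exists. Passing from \eqref{P} to \eqref{D} changes the signs of both $R_V$ and $\cR$, so the two problems have the same solutions $w$.

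Using $\prox_{\tau_1u}$ and $\prox_{\tau_2v}$ amounts to using unit step sizes in the variables $x/\sqrt{\tau_1}$ and $y/\sqrt{\tau_2}$. This replaces $C$ by $tC$ with $t=\sqrt{\tau_1/\tau_2}$, and it gives the dual problem the reciprocal step sizes, as in \cite{YY}. We therefore work with unit step sizes. Optimizing over step sizes means optimizing over $t>0$.

\begin{definition}
A \emph{scheme} for $V$ with \emph{memory} $N$ is an iteration
\begin{equation}\label{scheme}
w^k=E\xi^k+Dr^k,\qquad r^k=\cR(w^k),\qquad \xi^{k+1}=A\xi^k+Br^k,
\end{equation}
where the state $\xi^k$ lies in a space of dimension $N$, the matrices $A,B,E,D$ do not depend on $k$ or $\cR$, and either $D=P_2DP_1$ or $D=P_1DP_2$. The sequence $(w^k)$ is a \emph{run}.

The scheme is \emph{convergent} if, on every solvable problem \eqref{P} and from every initial state, the run converges to a solution. It is \emph{monotone-convergent} if the same holds on every solvable inclusion \eqref{MI}.
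\end{definition}

The condition on $D$ says that one reflector is evaluated before the other, so $\xi^k$ determines $w^k$ and $r^k$ uniquely. Any fixed sequence of linear operations with one call to each proximal map has the form \eqref{scheme}.

\begin{definition}\label{def:method}
A \emph{method} assigns a scheme to every subspace $V$, for all $n$ and $m$. It is \emph{convergent} if all of its schemes are. The following properties refer to runs from the zero state.
\begin{enumerate}
\item The method is \emph{primal-dual equivalent} if its runs on \eqref{P} and \eqref{D} always coincide.
\item It is \emph{componentwise} if its run on the problem with functions $u(x)+u'(x')$, $v(y)+v'(y')$ and subspace $V\oplus V'$ is always the pair of its runs on $(u,v,V)$ and $(u',v',V')$.
\item It is \emph{permutation invariant} if permuting the coordinates of a problem within $H_1$ and within $H_2$ permutes the run in the same way.
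\end{enumerate}
\end{definition}

In a direct sum, the two blocks are $H_1\times H_1'$ and $H_2\times H_2'$, and we write vectors as $(w,w')$ with $w\in H$, $w'\in H'$. Iteration \eqref{adm} has all three properties. The first is the equivalence in \cite[Corollary~1]{YY}, expressed through the arguments of the proximal maps.

As in \cite{LU}, we compare schemes through their input-output behavior. The \emph{coefficients} of \eqref{scheme} are $G_0=D$ and $G_j=EA^{j-1}B$ for $j\ge1$. A state is \emph{reachable} if it has the form $\sum_{j\ge1}A^{j-1}Br^{-j}$ for some vectors $r^{-j}\in H$, only finitely many of them nonzero. A run from this state is determined by
\begin{equation}\label{conv}
w^k=\sum_{j\ge0}G_jr^{k-j},\qquad r^k=\cR(w^k)\qquad(k\ge0).
\end{equation}

A scheme is \emph{minimal} if every state is reachable and no nonzero state satisfies $EA^j\xi=0$ for all $j\ge0$. Any scheme becomes minimal when we restrict it to its reachable states and factor out those with $EA^j\xi=0$ for all $j$. This keeps the coefficients, creates no new runs, and does not increase the memory. In proving lower bounds we may thus assume minimality.

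\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The three properties in Definition~\ref{def:method} imply, respectively,
\[
G_j(V^\perp)=-G_j(V),\qquad G_j(V\oplus V')=G_j(V)\oplus G_j(V'),\qquad G_j(\Pi V)=\Pi G_j(V)\Pi^T
\]
for all $j$, where $\Pi$ is any permutation of coordinates within the blocks.
\item For a minimal convergent scheme, $I-A$ is invertible and
\begin{equation}\label{dc}
D+E(I-A)^{-1}B=R_V.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bar r\in H$, the functions $u=\frac12\|\cdot-\bar r_1\|^2$ and $v=\frac12\|\cdot-\bar r_2\|^2$ have the constant reflector $\cR\equiv\bar r$. The run from zero is $w^k=(G_0+\dots+G_k)\bar r$.

\emph{Part 1.} Apply Definition~\ref{def:method} to these problems and take differences in $k$.

\emph{Part 2.} The only solution is $R_V\bar r$. Hence $\sum_jG_j=R_V$ and $G_j\to0$. For fixed $i,i'$ we get $(EA^i)A^j(A^{i'}B)\to0$ as $j\to\infty$. By minimality, the ranges of the $A^{i'}B$ span the state space and the kernels of the $EA^i$ intersect in $\{0\}$. So $A^j\to0$, and summing the geometric series gives \eqref{dc}.
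\end{proof}

\section{From convex problems to monotone inclusions}\label{sec:transfer}
For a maximal monotone operator $\cA$, define
\[
\phi^\pm_{\cA}(x,x')=\sup_{q\in\cA p}\ \langle x,q\rangle\pm\langle x',p\rangle-\langle p,q\rangle,
\]
where the supremum is over the graph of $\cA$. Thus $\phi_\cA^+$ is the Fitzpatrick function \cite{Fitz}. The next lemma restates one of its known properties.

\begin{lemma}\label{lem:fitz}
The functions $\phi_\cA^\pm$ are proper, closed, and convex. If the reflector of $\cA$ maps $w$ to $r$, then the reflector of $\phi_\cA^\pm$ maps $(w,\pm w)$ to $(r,\mp r)$.
\end{lemma}

\begin{proof}
Write $w=x+a$ and $r=x-a$ with $a\in\cA x$. At the point $(x,\pm a)$, the expression under the supremum equals $\langle x,a\rangle-\langle x-p,a-q\rangle$. By monotonicity it is largest at $(p,q)=(x,a)$. So $\phi_\cA^\pm$, which is a supremum of affine functions, is finite at this point and has the subgradient $(a,\pm x)$ there. The sum of the point and the subgradient is $(w,\pm w)$, and their difference is $(r,\mp r)$.
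\end{proof}

Given an inclusion \eqref{MI} on a subspace $W$, let $(\mathrm P^\pm)$ be problem \eqref{P} with
\[
u=\phi^\pm_{\cA_1},\qquad v=\phi^\pm_{\cA_2},\qquad V=W\oplus W^\perp.
\]
Here $R_V=R_W\oplus(-R_W)$. Lemma~\ref{lem:fitz} and \eqref{sol} give
\begin{equation}\label{lift}
w\text{ solves \eqref{MI}}\quad\Longleftrightarrow\quad (w,\pm w)\text{ solves }(\mathrm P^\pm).
\end{equation}

\begin{theorem}[Transfer to monotone inclusions]\label{thm:transfer}
Let a method be primal-dual equivalent and componentwise. If $(w^k)$ is its run on an inclusion \eqref{MI} from a reachable state, then $(w^k,w^k)$ is one of its runs on the convex problem $(\mathrm P^+)$. In particular, if the method is convergent, then the minimal form of each of its schemes is monotone-convergent.
\end{theorem}

\begin{proof}
Let $G_j=G_j(W)$, and let $(r^k)_{k\in\mathbb Z}$ be as in \eqref{conv}. By Lemma~\ref{lem:basic}, the scheme for $W\oplus W^\perp$ has the coefficients $G_j\oplus(-G_j)$. Start it from the reachable state given by the vectors $(r^{-j},-r^{-j})$, $j\ge1$. For $k\ge0$ we have
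\[
\sum_{j\ge0}\bigl(G_j\oplus(-G_j)\bigr)(r^{k-j},-r^{k-j})=(w^k,w^k).
\]
By Lemma~\ref{lem:fitz}, the reflector of $(\mathrm P^+)$ maps $(w^k,w^k)$ to $(r^k,-r^k)$. These are the equations \eqref{conv} for $(\mathrm P^+)$, which determine the run. The last claim follows from \eqref{lift}.
\end{proof}

\begin{remark}
For DRS the statement is particularly simple. Take $\cA_1,\cA_2$ on the same space, and put $f=\phi^+_{\cA_1}$ and $g=\phi^-_{\cA_2}$. By Lemma~\ref{lem:fitz},
\[
(2\prox_g-I)(2\prox_f-I)(w,w)=(\cR_2\cR_1w,\ \cR_2\cR_1w).
\]
Every DRS sequence for two maximal monotone operators is therefore reproduced by DRS, and hence by ADM, on the convex problem of minimizing $f+g$.
\end{remark}

\section{Lower bounds on the memory}\label{sec:lower}
Let $V=\gra C$, $R=R_V$, and $\rho=\rank C$. Write $\nu_1(C)=\dim\ker(I-C^TC)$, so that $\nu(C)=\max_{t>0}\nu_1(tC)$. In bases of singular vectors, $R$ is the direct sum of $I$ on $\ker C$, of $-I$ on $\ker C^T$, and of one block
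\begin{equation}\label{blocks}
\begin{pmatrix}\alpha&\beta\\ \beta&-\alpha\end{pmatrix},\qquad \alpha=\frac{1-\sigma^2}{1+\sigma^2},\quad \beta=\frac{2\sigma}{1+\sigma^2},
\end{equation}
for each nonzero singular value $\sigma$. Hence
\[
\rank R_{12}=\rho,\qquad \dim\ker R_{11}=\dim\ker R_{22}=\nu_1(C).
\]
The symmetric matrix $Q=RP_1R-P_1$ has the eigenvalues $\pm\beta$ on each block \eqref{blocks} and vanishes on the rest. It therefore has $\rho$ positive and $\rho$ negative eigenvalues.

The main step is a symmetry that is forced by convergence on linear inclusions.

\begin{lemma}\label{lem:sym}
Let $\rho\ge2$. For every minimal monotone-convergent scheme for $\gra C$, the matrix
\[
\Lambda=RE(I-A)^{-2}B
\]
is symmetric.
\end{lemma}

\begin{proof}
We use the following construction twice. Let $X,Y\in\RR^{\ell\times2}$ have row blocks with $X_i^TX_i\preceq Y_i^TY_i$ for $i=1,2$. Define $\Delta_i(Y_ic)=X_ic$ for $c\in\RR^2$, and let $\Delta_i$ vanish on $(\ran Y_i)^\perp$. This is a well-defined linear map of norm at most one. So $\Delta=\diag(\Delta_1,\Delta_2)$ satisfies $\Delta Y=X$ and is the map $\cR$ of an inclusion \eqref{MI}. That inclusion has the solution $0$, so all runs on it must be bounded.

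Suppose that $\Omega=\Lambda-\Lambda^T\ne0$. We will produce an unbounded run.

\emph{Part 1. There is $X\in\RR^{\ell\times2}$ such that $X^TQX=0$, $\rank QX=2$, and $\Gamma=X^T\Lambda X$ is not symmetric.}

Choose mutually orthogonal eigenvectors $p_1,\dots,p_\rho,q_1,\dots,q_\rho$ of $Q$ with $p_i^TQp_i=1$ and $q_j^TQq_j=-1$. Let $i\ne i'$, $j\ne j'$, and $h,h'\in\ker Q$. For every choice of the six signs, the matrix
\[
X=\bigl[\ \pm p_i\pm q_j\pm h,\quad \pm p_{i'}\pm q_{j'}\pm h'\ \bigr]
\]
satisfies $X^TQX=0$ and $\rank QX=2$. Suppose that $X^T\Omega X=0$ for all such matrices. Varying the signs shows that the skew form $\Omega$ vanishes on each pair in $\{p_i,q_j,h\}\times\{p_{i'},q_{j'},h'\}$. Since $\rho\ge2$, these pairs cover all pairs of distinct vectors in an eigenbasis of $Q$. Then $\Omega=0$, a contradiction.

\emph{Part 2. The matrix $\Gamma$ is invertible.}

Put $Y=RX$. The condition $X^TQX=0$ says that $Y_1^TY_1=X_1^TX_1$. As $R$ is orthogonal, also $Y_2^TY_2=X_2^TX_2$. Let $\Delta$ be as above and put $F=\Delta R$. Then $\|F\|\le1$ and $FX=X$.

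We claim that $\ker(I-F)=\ran X$. If $Fr=r$, then $\|\Delta Rr\|=\|Rr\|$, so each block of $Rr$ lies in $\ran Y_i$. Thus, for some $c,c'\in\RR^2$,
\[
Rr=P_1Yc+P_2Yc',\qquad r=\Delta Rr=P_1Xc+P_2Xc'.
\]
Subtracting $RXc'=Yc'$ gives $RP_1X(c-c')=P_1RX(c-c')$, that is, $QX(c-c')=0$. Hence $c=c'$ and $r=Xc$, which proves the claim. A matrix of norm at most one has the same fixed vectors as its transpose, so $\ran(F-I)=(\ran X)^\perp$.

Now suppose that $\Gamma c=0$ with $c\ne0$, and put $\bar r=Xc\neq0$. Then $\Lambda\bar r\perp\ran X$, so $(F-I)h=\Lambda\bar r$ for some $h$. Define
\[
r^k=k\bar r+Fh,\qquad \xi^k=(I-A)^{-1}Br^k-(I-A)^{-2}B\bar r.
\]
Both $\xi^{k+1}-\xi^k$ and $(A-I)\xi^k+Br^k$ equal $(I-A)^{-1}B\bar r$, so the state equation holds. By \eqref{dc},
\[
w^k:=E\xi^k+Dr^k=R(r^k-\Lambda\bar r)=R(k\bar r+h),
\]
and $\Delta w^k=F(k\bar r+h)=r^k$. This is an unbounded run, a contradiction.

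\emph{Part 3. A run that grows exponentially.}

The skew matrix $Z=\Gamma^{-1}-\Gamma^{-T}$ is nonzero. For $s>0$ put $J=-\Gamma^{-1}(I+sZ)$. Then
\begin{equation}\label{J}
\Gamma J+J^T\Gamma^T=-2I,\qquad \tr J=-\tr\Gamma^{-1}+\tfrac s2\|Z\|_F^2.
\end{equation}
Fix $s$ so large that $\tr J>0$.

For $\varepsilon$ near $0$ and $\tilde X$ near $X$, the linear equation
\begin{equation}\label{syl}
(I-A)\Xi+\varepsilon\,\Xi J=B\tilde X
\end{equation}
has a unique solution $\Xi\in\RR^{N\times2}$, which is smooth in $(\varepsilon,\tilde X)$. It satisfies
\[
\Xi=(I-A)^{-1}B\tilde X-\varepsilon(I-A)^{-2}B\tilde XJ+O(\varepsilon^2).
\]
By \eqref{dc},
\begin{equation}\label{Y}
\tilde Y:=E\Xi+D\tilde X=R(\tilde X-\varepsilon\Lambda\tilde XJ)+O(\varepsilon^2).
\end{equation}
Consider the symmetric $2\times2$ matrix $\tilde Y_1^T\tilde Y_1-\tilde X_1^T\tilde X_1$ as a function of $(\varepsilon,\tilde X)$. At $\varepsilon=0$ it equals $\tilde X^TQ\tilde X$, which vanishes at $X$. Its derivative in $\tilde X$ at $(0,X)$ is $U\mapsto U^TQX+X^TQU$. This map is onto the symmetric matrices because $\rank QX=2$. The implicit function theorem gives $\tilde X=X+O(\varepsilon)$ with
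\[
\tilde Y_1^T\tilde Y_1=\tilde X_1^T\tilde X_1.
\]
For this $\tilde X$, equations \eqref{J} and \eqref{Y} give
\[
\tilde Y_2^T\tilde Y_2-\tilde X_2^T\tilde X_2=\tilde Y^T\tilde Y-\tilde X^T\tilde X=2\varepsilon I+O(\varepsilon^2).
\]
Fix $\varepsilon>0$ so small that this matrix is positive definite, $\rank\tilde Y=2$, and $S=I+\varepsilon J$ has determinant greater than one.

The construction at the start of the proof gives $\Delta$ with $\Delta\tilde Y=\tilde X$. Equation \eqref{syl} reads $\Xi S=A\Xi+B\tilde X$. So for every $c\in\RR^2$ the sequences
\[
\xi^k=\Xi S^kc,\qquad w^k=\tilde YS^kc,\qquad r^k=\tilde XS^kc
\]
satisfy \eqref{scheme} with $\cR=\Delta$. Since $\det S>1$, the run is unbounded for some $c$. This contradiction shows that $\Omega=0$.
\end{proof}

\begin{theorem}[Lower bounds for a single scheme]\label{thm:lower}
Consider a scheme for $\gra C$ with memory $N$.
\begin{enumerate}
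\item If it is convergent, then $N\ge n+m-\rank C$.
\item If it is monotone-convergent and $\rank C\ge2$, then $N\ge n+m-\nu_1(C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that the scheme is minimal and that $D=P_2DP_1$. For the other order, exchange the subscripts $1$ and $2$ below.

\emph{Part 1.} By \eqref{dc}, $N\ge\rank(R-D)$. If $Rh=Dh$, then $h=RDh$, and so
\[
h=RDRDh=RD(P_1RP_2)Dh.
\]
The matrix on the right has rank at most $\rho$. Hence $\dim\ker(R-D)\le\rho$ and $N\ge\ell-\rho$.

\emph{Part 2.} We have $\ker B\subseteq\ker\Lambda$ and $\ker(E^TR)\subseteq\ker\Lambda^T$. By Lemma~\ref{lem:sym}, both lie in $\ker\Lambda$. Sylvester's inequality gives $\rank\Lambda\ge\rank E+\rank B-N$. Therefore
\[
\dim\bigl(\ker B\cap\ker(E^TR)\bigr)\ge(\ell-\rank B)+(\ell-\rank E)-(\ell-\rank\Lambda)\ge\ell-N.
\]
Let $h$ lie in this intersection. Applying \eqref{dc} to $h$ gives $Rh=Dh\in H_2$. Applying the transpose of \eqref{dc} to $Rh$ gives $h=D^TRh\in H_1$. So $h=(h_1,0)$ with $R_{11}h_1=0$, and $\ell-N\le\nu_1(C)$.
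\end{proof}

\begin{theorem}[Lower bounds for primal-dual equivalent methods]\label{thm:price}
Let a method be convergent and primal-dual equivalent.
\begin{enumerate}
\item If it is componentwise, then its memory on $\gra C$ is at least $n+m-\nu_1(C)$ for every $C$ of rank at least two.
\item If it is permutation invariant, then its memory on $\gra C$ is at least $2n$ for
\[
C=\diag(K,-K^{-T})\in\RR^{n\times n},
\]
where $n=2d\ge4$ and $K$ is any invertible $d\times d$ matrix with $\nu_1(K)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Combine Theorems~\ref{thm:transfer} and~\ref{thm:lower}.

\emph{Part 2.} Let $W=\gra K$. Then $W^\perp=\gra(-K^{-T})$ and $V=\gra C=W\oplus W^\perp$. The permutation $\Pi(w,w')=(w',w)$ maps $V$ onto $V^\perp$. By Lemma~\ref{lem:basic}, the coefficients for $V$ satisfy $\Pi G_j\Pi=-G_j$. Hence every $G_j$ maps vectors of the form $(r,\mp r)$ to vectors of the form $(w,\pm w)$.

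Assume that the scheme for $V$ is minimal, and let $\mathcal X_\pm$ be the span of all states $A^jB(r,\mp r)$. These two subspaces are invariant under $A$, and $E\mathcal X_\pm$ consists of vectors $(w,\pm w)$. A state in both subspaces therefore has $EA^j\xi=0$ for all $j$, so it is zero. Thus $N\ge\dim\mathcal X_++\dim\mathcal X_-$.

For each sign, define a scheme for $W$ with state space $\mathcal X_\pm$ by
\[
(w^k,\pm w^k)=E\xi^k+D(r^k,\mp r^k),\qquad \xi^{k+1}=A\xi^k+B(r^k,\mp r^k).
\]
It inherits the triangular structure of $D$. If $(w^k)$ is a run of this scheme on an inclusion \eqref{MI}, then by Lemma~\ref{lem:fitz} $(w^k,\pm w^k)$ is a run of the scheme for $V$ on $(\mathrm P^\pm)$. By \eqref{lift}, both schemes for $W$ are monotone-convergent. Theorem~\ref{thm:lower} gives $\dim\mathcal X_\pm\ge2d$, so $N\ge4d=2n$.
\end{proof}

\begin{remark}
Part 2 remains true if the step sizes are first chosen by a rule that inspects $V$, provided that the rule is permutation invariant and chooses the reciprocal step sizes for $V^\perp$. Indeed, such a rule must choose $\tau_1=\tau_2=1$ when $\Pi V=V^\perp$.
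\end{remark}

\begin{remark}
Theorem~\ref{thm:price} needs some hypothesis besides the equivalence. Otherwise one could select a member of each pair $\{V,V^\perp\}$, give it any convergent scheme $(A,B,E,D)$, and give $(A,-B,E,-D)$ to the other member.
\end{remark}

\section{An optimal primal-dual equivalent method}\label{sec:alg1}
The bound $n+m-\nu_1(C)$ is attained by deleting the extra variable of \eqref{adm} in the directions where $C$ is an isometry. A similar reduction of the state appears in the degenerate proximal point framework of \cite{BCLN}.

For any subspace $V$, let $R=R_V$, and let $P_0$ be the orthogonal projection onto $\{0\}\times\ker R_{22}$. Since $P_2RP_0=0$, we have $P_0R=P_2(P_0R)P_1$. So Algorithm~\ref{alg:one} is a scheme with $D=P_0R$. It equals \eqref{adm} when $P_0=0$, and it is DRS when $C=I$.

\begin{algorithm}[H]
\caption{Reduced ADM on \eqref{P} or \eqref{MI}}\label{alg:one}
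\begin{algorithmic}
\STATE initialize $\xi^0\in H_1\times(\ker R_{22})^\perp$
\FOR{$k=0,1,\dots$}
\STATE $r_1^k=\cR_1(\xi_1^k)$
\STATE $w^k=\xi^k+P_0R(r_1^k,0)$
\STATE $r_2^k=\cR_2(w_2^k)$
\STATE $\xi^{k+1}=T(\xi^k):=\frac12\xi^k+\frac12(I-P_0)Rr^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Properties of Algorithm~\ref{alg:one}]\label{thm:one}
The map $T$ is firmly nonexpansive, and the map $\xi^k\mapsto w^k$ sends its fixed points onto the solutions. Algorithm~\ref{alg:one} is monotone-convergent, primal-dual equivalent, componentwise, and permutation invariant. Its memory on $\gra C$ is $n+m-\nu_1(C)$.
\end{theorem}

\begin{proof}
Let $\delta$ denote the difference between the quantities computed from two states. The sum $\delta w=\delta\xi+P_0R\,\delta r$ is orthogonal, and $\|\delta r\|\le\|\delta w\|$. Hence
\[
\|(I-P_0)R\,\delta r\|^2=\|\delta r\|^2-\|P_0R\,\delta r\|^2\le\|\delta w\|^2-\|P_0R\,\delta r\|^2=\|\delta\xi\|^2.
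\]
So $2T-I$ is nonexpansive, and $T$ is firmly nonexpansive.

A state is fixed if and only if $\xi=(I-P_0)Rr$, which is equivalent to $w=Rr$. Conversely, a solution $\bar w$ is produced by the state $(I-P_0)\bar w$. On a solvable inclusion, the Krasnosel'ski\u{\i}--Mann theorem shows that $\xi^k$ converges to a fixed point. By continuity, $w^k$ converges to a solution.

Duality changes the signs of $R$ and $\cR$ and leaves $P_0$ unchanged, so it changes neither $\xi^k$ nor $w^k$. The matrices $R$ and $P_0$ respect direct sums and permutations. Finally, the memory is $\ell-\dim\ker R_{22}$.
\end{proof}

\section{Less memory without primal-dual equivalence}\label{sec:alg2}
A linear change of the variable $x$ can make all nonzero singular values of $C$ equal to one. Algorithm~\ref{alg:one} then has memory $n+m-\rank C$, but it needs the proximal map of $u$ in a new metric. This is the difficult subproblem that formulation \eqref{three} was meant to avoid. However, one ordinary proximal step reveals the value of the difficult map at \emph{some} point. For a subdifferential, we can steer that point toward a solution, much as in mirror descent \cite{NY}.

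Fix $\gamma\in(0,1)$. Given $V$, define $M=\psi(R_{11})$ through the spectral decomposition of $R_{11}$, where
\[
\psi(\alpha)=\begin{cases}\dfrac{1-\alpha}{1+\alpha},&0<\alpha\le\dfrac{1-\gamma}{1+\gamma},\\[6pt] \gamma,&\text{otherwise.}\end{cases}
\]
Then $\gamma I\preceq M\prec I$, and $L=M^{-1/2}(I-M)$ is positive definite. The \emph{transformed problem} is \eqref{P} with the data
\[
\hat u=u\circ M^{-1/2},\qquad v,\qquad \hat V=\{(M^{1/2}x,y):(x,y)\in V\}.
\]
Let $\hat T$ be the map of Algorithm~\ref{alg:one} for this problem, and let $\hat R=R_{\hat V}$.

\begin{algorithm}[H]
\caption{A method for \eqref{P} that is not primal-dual equivalent}\label{alg:two}
\begin{algorithmic}
\STATE initialize $z^0\in H_1$, $\eta^0\in(\ker\hat R_{22})^\perp$
\FOR{$k=0,1,\dots$}
\STATE $x^k=\prox_u(z^k)$, \quad $a^k=z^k-x^k$
\STATE $\hat z^k=M^{1/2}x^k+M^{-1/2}a^k$, \quad $\hat r_1^k=M^{1/2}x^k-M^{-1/2}a^k$
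\STATE $e^k=(\hat z^k,\eta^k)-\hat T(\hat z^k,\eta^k)$, using $\hat r_1^k$ as the value of the first reflector
\STATE $z^{k+1}=z^k-\gamma Le_1^k$, \quad $\eta^{k+1}=\eta^k-e_2^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $a\in\partial u(x)$ if and only if $M^{-1/2}a\in\partial\hat u(M^{1/2}x)$, the reflector of $\hat u$ does map $\hat z^k$ to $\hat r_1^k$. Evaluating $\hat T$ therefore takes only one call to $\prox_v$. All other operations are linear, so Algorithm~\ref{alg:two} is a scheme for $V$, with state $\xi=(z,\eta)$ and $w_1=z$.

\begin{theorem}[Properties of Algorithm~\ref{alg:two}]\label{thm:two}
For every $\gamma\in(0,1)$, Algorithm~\ref{alg:two} is a convergent, componentwise, and permutation invariant method. If every nonzero singular value $\sigma$ of $C$ satisfies $\gamma\le\sigma^2<1$, then its memory on $\gra C$ is $n+m-\rank C$.
\end{theorem}

\begin{proof}
\emph{Part 1. Fixed points.} Write $\hat\xi=(\hat z,\eta)$ and $e(\xi)=\hat\xi-\hat T\hat\xi$. Both are continuous in $\xi$. We have
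\[
\hat V^\perp=\{(M^{-1/2}a,b):(a,b)\in V^\perp\}.
\]
So $(x,y,a,b)$ satisfies the saddle-point conditions of \eqref{P} if and only if $(M^{1/2}x,y,M^{-1/2}a,b)$ satisfies those of the transformed problem. By Theorem~\ref{thm:one}, a state with $e(\xi)=0$ produces a solution of \eqref{P}. Conversely, a saddle point gives a fixed point of $\hat T$ of the form $(M^{1/2}x+M^{-1/2}a,\eta)$, and then $e(x+a,\eta)=0$.

\emph{Part 2. Convergence.} Let $\mathrm{env}_u(z)=\min_x\{u(x)+\frac12\|x-z\|^2\}$ be the Moreau envelope. It is convex, and its gradient $a=z-\prox_u(z)$ is $1$-Lipschitz. The function
\[
\Phi(z,\eta)=\mathrm{env}_u(z)+\tfrac12\langle z,M(I-M)^{-1}z\rangle+\tfrac\gamma2\|\eta\|^2
\]
is strongly convex. From $\hat z=M^{1/2}z+La$ we obtain
\begin{equation}\label{grad}
\nabla\Phi(z,\eta)=(L^{-1}\hat z,\ \gamma\eta).
\end{equation}
Since $I+M(I-M)^{-1}=(I-M)^{-1}$, the descent lemma gives
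\begin{equation}\label{desc}
\Phi(\xi+h)\le\Phi(\xi)+\langle\nabla\Phi(\xi),h\rangle+\tfrac12\langle h_1,(I-M)^{-1}h_1\rangle+\tfrac\gamma2\|h_2\|^2.
\end{equation}

Let \eqref{P} be solvable, take any $\xi^*$ with $e(\xi^*)=0$, and put
\[
\Psi_k=\Phi(\xi^k)-\Phi(\xi^*)-\langle\nabla\Phi(\xi^*),\xi^k-\xi^*\rangle\ge0.
\]
Use \eqref{grad} and \eqref{desc} with $h=(-\gamma Le_1^k,-e_2^k)$. As $L(I-M)^{-1}L=M^{-1}-I\preceq\gamma^{-1}I$, we get
\[
\Psi_{k+1}\le\Psi_k-\gamma\langle\hat\xi^k-\hat\xi^*,e^k\rangle+\tfrac\gamma2\|e^k\|^2\le\Psi_k-\tfrac\gamma2\|e^k\|^2.
\]
The last inequality holds because $I-\hat T$ is firmly nonexpansive and vanishes at $\hat\xi^*$.

Thus $e^k\to0$, and $(\xi^k)$ is bounded by strong convexity. Any cluster point is a zero of $e$ and may serve as $\xi^*$. For that choice, $\Psi_k$ is nonincreasing and tends to zero along a subsequence. Hence $\Psi_k\to0$ and $\xi^k\to\xi^*$. By Part 1, the run converges to a solution.

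\emph{Part 3. Structure and memory.} The constructions of $M$, $\hat V$, and $\hat T$ respect direct sums and permutations. Under the stated condition on $C$, formula \eqref{blocks} shows that $M=C^TC$ on $(\ker C)^\perp$ and $M=\gamma I$ on $\ker C$. So $\hat V=\gra(CM^{-1/2})$ with $\nu_1(CM^{-1/2})=\rank C$, and Theorem~\ref{thm:one} gives the memory.
\end{proof}

We can now prove the table in the introduction.

\begin{corollary}[The price of primal-dual equivalence]\label{cor:main}
Let $C\in\RR^{m\times n}$, and minimize the memory on $\gra(tC)$ over all $t>0$.
\begin{enumerate}
\item Among convergent schemes, and also among convergent componentwise methods, the minimum is $n+m-\rank C$.
\item Among convergent componentwise methods that are primal-dual equivalent, and also among monotone-convergent schemes, the minimum is $n+m-\nu(C)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:price}. If $\rank C\le1$, then $\nu(C)=\rank C$, and Part 1 of Theorem~\ref{thm:lower} gives both bounds. For the first upper bound, choose $t$ with $\|tC\|<1$ and apply Theorem~\ref{thm:two} with a small enough $\gamma$. For the second, choose $t$ with $\nu_1(tC)=\nu(C)$ and apply Theorem~\ref{thm:one}.
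\end{proof}

\subsection{Example: an invertible matrix}
Let $C$ be invertible and scaled so that $\|C\|<1$, and let $0<\gamma\le\sigma_{\min}(C)^2$. Then $M=C^TC$, the matrix $U=CM^{-1/2}$ is orthogonal, and $\eta$ disappears. The argument of $\prox_v$ is $U\hat r_1=Cx-C^{-T}a$. If $y$ is its output, then $e_1=U^T(Cx-y)$. Since $LU^T=C^{-1}-C^T$, Algorithm~\ref{alg:two} becomes
\begin{subequations}\label{short}
\begin{align}
x^k&=\prox_u(z^k),\\
y^k&=\prox_v\bigl(Cx^k-C^{-T}(z^k-x^k)\bigr),\\
z^{k+1}&=z^k+\gamma(C^{-1}-C^T)(y^k-Cx^k).
\end{align}
\end{subequations}
This iteration separates $u$, $v$, and $C$, stores one vector in $\RR^n$, and converges whenever \eqref{uv} has a saddle point. When $C$ is a multiple of the identity, it belongs to the family in \cite{NAG}. When $C$ has two distinct singular values, no convergent, componentwise, primal-dual equivalent method matches its memory, whatever the step sizes.

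\section{Application: total variation models}\label{sec:tv}
Let $C$ be the discrete gradient of a $p\times p$ image, $p\ge2$, with one difference for each pair of adjacent pixels. Then $n=p^2$, $m=2p(p-1)$, and $\rank C=p^2-1$. The eigenvalues of $C^TC$ are $\lambda_i+\lambda_j$, where the numbers $\lambda_i=2-2\cos(\pi i/p)$, $0\le i<p$, are distinct. For a given sum, $i$ determines $j$, so $\nu(C)\le p$.

ADM on \eqref{three} stores $3p^2-2p$ numbers. By Corollary~\ref{cor:main}, every convergent, componentwise, primal-dual equivalent method stores at least $3p^2-3p$. After scaling, Algorithm~\ref{alg:two} stores $2p^2-2p+1$, which is optimal. These bounds concern methods that work for all convex $u$ and $v$. A method designed for one known data term, such as the quadratic term in denoising, is not subject to them.

\begin{thebibliography}{99}
\bibitem{ABT} F.~J. Arag\'on-Artacho, R.~I. Bo\c{t}, and D.~Torregrosa-Bel\'en, \emph{A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting}, Numer. Algorithms, 93 (2023); arXiv:2202.09665.
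\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{BW} H.~H. Bauschke and X.~Wang, \emph{Firmly nonexpansive and Kirszbraun--Valentine extensions: a constructive approach via monotone operator theory}, Contemp. Math., 513 (2010).
\bibitem{BCLN} K.~Bredies, E.~Chenchene, D.~A. Lorenz, and E.~Naldi, \emph{Degenerate preconditioned proximal point algorithms}, SIAM J. Optim., 32 (2022).
\bibitem{CP} A.~Chambolle and T.~Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011).
\bibitem{Eck} J.~Eckstein, \emph{Splitting Methods for Monotone Operators with Applications to Parallel Optimization}, PhD thesis, MIT, 1989.
\bibitem{Fitz} S.~Fitzpatrick, \emph{Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988).
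\bibitem{Gh} N.~Ghoussoub, \emph{A variational theory for monotone vector fields}, J. Fixed Point Theory Appl., 4 (2008).
\bibitem{LU} L.~Lessard and M.~Udell, \emph{Algebraic characterization of equivalence between oracle-based iterative algorithms}, arXiv:2501.04972, 2025.
\bibitem{MT} Y.~Malitsky and M.~K. Tam, \emph{Resolvent splitting for sums of monotone operators with minimal lifting}, Math. Program., 201 (2023).
\bibitem{MBG} M.~Morin, S.~Banert, and P.~Giselsson, \emph{Frugal splitting operators: representation, minimal lifting, and convergence}, SIAM J. Optim., 34 (2024).
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NAG} M.~Nilsson, A.~{\AA}kerman, and P.~Giselsson, \emph{Extending Douglas--Rachford splitting for convex optimization}, arXiv:2511.19637, 2025.
\bibitem{Ryu} E.~K. Ryu, \emph{Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting}, Math. Program., 182 (2020); arXiv:1802.07534.
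\bibitem{XZ} F.~Xue and H.~Zhang, \emph{A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees}, arXiv:2607.18932, 2026.
\bibitem{YY} M.~Yan and W.~Yin, \emph{Self equivalence of the alternating direction method of multipliers}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016; arXiv preprint, 2014.
\end{thebibliography}
\end{document}
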